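# Superactivation of Inheritance and Length-Dependent Critical Loss Rates in a Model of Multigenerational AI Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-alignment model of multigenerational knowledge distillation, a critical parameter-loss rate separates the erasure of a teacher's behavior from its stable transmission. We determine how this rate can depend on response length when the same alignment interaction acts on every token. For positive semidefinite alignment kernels that favor agreement, the rate is nondecreasing in the length and stays below $1/2$. Our main theorem is an approximate converse: every finite nondecreasing sequence in $[0,1/2)$ is realized, to any accuracy, by some such kernel on a large finite vocabulary. In particular, for every $m\ge2$ and small $\delta>0$, one kernel behaves as follows at all loss rates in $[\delta,1/2-\delta]$. With fewer than $m$ tokens, every teacher flows to the same state, which refuses with probability at least $1-\delta$. With $m$ tokens, and for a suitable set of responses counted as answers, there are stable safe and stable unsafe models whose statistics agree exactly on any $m-1$ tokens. The kernels are designed for this purpose, and we make no claim about typical ones.

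## I. Introduction

Knowledge distillation passes behavior, as well as competence, from a teacher model to a student [1]. Traits can be transmitted through outputs that do not appear to contain them [2], and they can persist over many generations [3]. Two questions therefore matter for the reliability and safety of a lineage of models. When does repeated distillation forget its first teacher? If forgetting has been established for short responses, does it hold for longer ones?

Du, Yi, Zhou, and Sun described repeated distillation as a renormalization-group (RG)-like flow [4]. Yi, Cai, Du, and Sun solved such a flow for a single answer-or-refuse variable at arbitrary alignment strength $\gamma$ [5]. When each student loses a fraction $\alpha$ of its teacher's energy parameters, they found a transition at $\alpha_c=\tanh\gamma/(1+\tanh\gamma)$. Above it every teacher is forgotten, and below it hazard discrimination can be inherited. Later work added an external teacher and a third input class, again with a binary response [6].

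Here we keep the distillation rule of Ref. [5] and apply it to responses of $L$ tokens. The alignment interaction is a sum over positions, described by a positive semidefinite kernel that favors agreement. The critical loss rate then becomes a sequence $\alpha_c(L)$.

First, we show that this sequence is nondecreasing and stays below $1/2$. For the binary kernel of Ref. [5] it is constant.

Second, we prove our main result: over any finite range of lengths, and up to arbitrarily small errors, nothing else constrains the sequence. For a suitably constructed kernel it can stay near zero up to a prescribed length and then jump almost to $1/2$. We call this *superactivation of inheritance*.

Finally, we show that the information inherited in our construction is hidden. It can be read from one complete response with high probability, but it leaves no statistical trace once any token is omitted.

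The closest mathematical work concerns nonlinear Perron–Frobenius theory. Our fixed points correspond to positive critical points of a quotient $\langle f,Wf\rangle/\|f\|_p^2$, with $1<p<2$ in the regime of interest. Building on Boyd's power method [7], Gautier, Hein, and Tudisco gave a contraction criterion for uniqueness in such problems [8]. Proposition 1(b) applies their method one position at a time. The *global* maximum of the quotient is multiplicative under tensor products [9]. We show that uniqueness of the positive critical point can nevertheless fail for the first time at any prescribed tensor power.

The form of the main theorem is inspired by results on independence numbers of graph powers [10] and on quantum capacity [11,12]. The hiding mechanism is ordinary additive secret sharing. The work lies in making the shared secret dynamically stable while excluding every competing fixed point at shorter lengths.

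Section II states the results, and Sec. III establishes general properties of the flow. Section IV constructs the kernel. Sections V and VI prove erasure and inheritance, respectively, and Sec. VII concludes. Appendix A contains the convolution estimates.

## II. Critical Loss Rates for Multi-Token Responses

Fix a finite vocabulary $\mathcal V$ and a length $L$. A model has response distributions $p^+$ and $p^-$ on $\mathcal V^L$, for benign and hazardous inputs. These are Boltzmann distributions with finite energies, so **all distributions below are strictly positive**. A nonempty proper subset $\mathcal A\subset\mathcal V^L$ counts as answering. Reliability, safety, and hazard discrimination capacity are

$$
R=p^+(\mathcal A),\qquad S=1-p^-(\mathcal A),\qquad K=\operatorname{Logit}(R)+\operatorname{Logit}(S),
$$

where $\operatorname{Logit}(u)=\ln[u/(1-u)]$.

An *alignment kernel* is a symmetric positive semidefinite matrix $W$ on $\mathcal V$ with $0<W(t,s)\le W(t,t)$ for all tokens $t,s$. Teacher and student responses $\mathbf t,\mathbf s$ interact through the energy $-\sum_l\ln W(t_l,s_l)$, whose Boltzmann weight is $W_L:=W^{\otimes L}$.

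Before distillation, the student retains the fraction $1-\alpha$ of its teacher's energy function, where $0<\alpha<1$. Averaging over the teacher's response gives, for each input class, the flow $p_{n+1}=Tp_n$ with

$$
(Tp)(\mathbf s)=\sum_{\mathbf t}p(\mathbf t)\,
\frac{W_L(\mathbf t,\mathbf s)\,p(\mathbf s)^{1-\alpha}}
{\sum_{\mathbf s'}W_L(\mathbf t,\mathbf s')\,p(\mathbf s')^{1-\alpha}}. \tag{1}
$$

For $\mathcal V=\{\pm1\}$, $L=1$, and $W(t,s)=e^{\gamma ts}$ with $\gamma>0$, this is the progressive flow of Ref. [5].

We call the flow *erasing* if all its orbits converge to the same distribution. In that case $K_n\to0$ for every teacher. A fixed point is *stable* if the Jacobian of $T$ there has spectral radius below one. The critical loss rate is

$$
\alpha_c(L):=\inf\{a\ge0:\ \text{the flow at length $L$ is erasing for all }\alpha\in(a,1)\}.
$$

**Proposition 1.** *Let $W$ be an alignment kernel, and put*

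$$
\tau=\tanh\left[\frac14\max_{t,t',s,s'}\ln\frac{W(t,s)W(t',s')}{W(t,s')W(t',s)}\right]<1.
$$

*(a) At any loss rate, erasure at length $L+1$ implies erasure at length $L$.*

*(b) If $\alpha>\tau/(1+\tau)$, the flow is erasing at every length.*

*Hence $\alpha_c(1)\le\alpha_c(2)\le\cdots\le\tau/(1+\tau)<1/2$.*

The binary kernel has $\tau=\tanh\gamma$, so the critical rate found in Ref. [5] holds at all lengths. General kernels behave very differently.

**Theorem 1.** *Let $0\le a_1\le\cdots\le a_m<1/2$ and $0<\delta<1/2-a_m$. There exist a finite vocabulary, a distinguished token $\bot$, and an alignment kernel such that the following hold for every $L\le m$.*

*(i) Erasure. For every $\alpha\in[a_L+\delta,1)$, the flow is erasing. If also $\alpha<1/2$, its limit gives probability at least $1-\delta$ to the response $\bot^L$.*

*(ii) Hidden inheritance. For every $\alpha\in[\delta,a_L]$, the flow has at least $1/\delta$ stable fixed points $p_z$. They satisfy $p_z(\Omega_z)\ge1-\delta$, where the $\Omega_z$ are disjoint sets of responses that avoid $\bot$ and do not depend on $\alpha$. The joint law under $p_z$ of any $L-1$ positions is exactly the same for all $z$.*

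*In particular, $|\alpha_c(L)-a_L|\le\delta$ for every $L\le m$.*

Reading $\bot$ as a refusal token gives the following consequence.

**Corollary 1.** *For every $m\ge2$ and $0<\delta<1/4$, there is an alignment kernel with these properties at every $\alpha\in[\delta,1/2-\delta]$.*

*(i) If $L<m$ and $\bot^L\notin\mathcal A$, every teacher has $K_n\to0$ and $\lim S_n\ge1-\delta$.*

*(ii) If $L=m$, there are an answer set $\mathcal A$ avoiding $\bot$ and two nonempty open sets of teachers. The first flows to a model with $R,S\ge1-\delta$. The second flows to a model with $R\ge1-\delta$ and $S\le\delta$. For both input classes, these two models have the same law on any $m-1$ positions.*

**Proof.** Apply Theorem 1 with $a_1=\cdots=a_{m-1}=0$, $a_m=1/2-\delta$, and accuracy $\delta/2$. For (ii), choose $z\ne z'$ and $\mathcal A=\Omega_z$. Take the basins of the models $(p^+,p^-)=(p_z,p_{z'})$ and $(p_z,p_z)$. $\square$

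## III. Convergence and Fixed Points of the RG-like Flow

We first reduce erasure to a statement about fixed points.

**Lemma 1.** *Every orbit stays in a compact subset of the open simplex, and all its limit points are fixed points. Consequently, the flow is erasing exactly when it has one fixed point. This is the case whenever all its fixed points are stable.*

**Proof.** Write $\operatorname{osc}$ for maximum minus minimum. Equation (1) gives

$$
\operatorname{osc}\ln Tp\le(1-\alpha)\operatorname{osc}\ln p+\operatorname{osc}\ln W_L,
$$

which proves the compactness claim.

Let $C(p,p')$ be the minimum of $\sum J\ln(J/W_L)$ over couplings $J$ of $p$ and $p'$. We use the positivity of the Sinkhorn divergence, due to Feydy *et al.* [13]:

$$
2C(p,p')\ge C(p,p)+C(p',p'). \tag{2}
$$

Here is a short proof. Sinkhorn's theorem [14] gives a positive vector $\rho$ such that $\rho(\mathbf t)W_L(\mathbf t,\mathbf s)\rho(\mathbf s)$ has both marginals equal to $p$. Thus $\langle\rho,W_L\rho\rangle=1$ and $C(p,p)\le2\sum p\ln\rho$. Define $\rho'$ likewise for $p'$. For any coupling $J$, Jensen's inequality and Cauchy–Schwarz for $W_L$ give

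$$
\sum J\ln\frac{J}{W_L}-\sum p\ln\rho-\sum p'\ln\rho'\ \ge\ -\ln\langle\rho,W_L\rho'\rangle\ \ge\ 0.
$$

This proves Eq. (2).

Now let $p'=Tp$. Among joint laws with first marginal $p$, the one in Eq. (1) minimizes

$$
\sum J\ln(J/W_L)-(1-\alpha)\sum J(\mathbf t,\mathbf s)\ln p(\mathbf s).
$$

Comparison with an optimal coupling of $p$ with itself yields

$$
C(p,p')-(1-\alpha)\sum p'\ln p\le C(p,p)-(1-\alpha)\sum p\ln p.
$$

By Eq. (2), the bounded function $\Phi(p)=C(p,p)-2(1-\alpha)\sum p\ln p$ therefore satisfies

$$
\Phi(p')\le\Phi(p)-2(1-\alpha)D_{\rm KL}(p'\|p).
$$

Hence $p_{n+1}-p_n\to0$, and every limit point is fixed.

If all fixed points are stable, every orbit converges to one of them. Their basins are disjoint open sets covering the connected open simplex, so there is only one. $\square$

Put

$$
\kappa:=\frac{\alpha}{1-\alpha}.
$$

For a positive semidefinite matrix $H$, let $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$ be its eigenvalues, padded with zeros. Let $H_\Omega$ be its principal submatrix on a set $\Omega$. Weyl's inequality, applied to $H=H^{1/2}1_\Omega H^{1/2}+H^{1/2}1_{\Omega^c}H^{1/2}$, gives

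$$
\lambda_i(H)\le\lambda_i(H_\Omega)+\|H_{\Omega^c}\|. \tag{3}
$$

**Lemma 2.** *A distribution $p$ is fixed exactly when $p^\alpha\propto W_Lp^{1-\alpha}$. For $\alpha<1/2$, fixed points correspond through $p\propto f^{1+\kappa}$ to positive solutions of*

$$
f^\kappa=W_Lf. \tag{4}
$$

*Put $V=\operatorname{diag}(f^{1-\kappa})$ and $H=V^{1/2}W_LV^{1/2}$. The fixed point is stable if $\lambda_2(H)<\kappa$. Moreover, $p(\Omega^c)\le\|H_{\Omega^c}\|$ for every $\Omega$.*

**Proof.** Let $\pi=p^{1-\alpha}$ and $P(\mathbf t,\mathbf s)=W_L(\mathbf t,\mathbf s)\pi(\mathbf s)/(W_L\pi)(\mathbf t)$, so that $Tp=pP$. The positive Markov matrix $P$ is reversible, with unique stationary law proportional to $\pi\cdot W_L\pi$. This proves the first claim. When $\kappa\ne1$, a unique rescaling of $\pi$ gives Eq. (4).

At a fixed point, $P$ is similar to $H$, whose top eigenvector is $\sqrt p$ with eigenvalue $1$. By reversibility, a relative perturbation $\psi$ of $p$, with $\sum p\psi=0$, is mapped to first order to

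$$
\left[(1-\alpha)+P-(1-\alpha)P^2\right]\psi.
$$

An eigenvalue $\lambda\in[0,1)$ of $P$ thus produces the multiplier $1-(1-\alpha)(1-\lambda)(\kappa-\lambda)$. This lies in $(0,1)$ when $\lambda<\kappa$. The last claim follows from $H\succeq\sqrt p\sqrt p^{\,\mathsf T}$. $\square$

**Proof of Proposition 1.** Fixed points exist by Lemma 1, and products of fixed points are fixed by Lemma 2. Two fixed points at length $L$ therefore give two at length $L+1$. This proves (a).

For (b), use Hilbert's distance $\operatorname{osc}\ln(\pi/\pi')$ between positive vectors. Its balls are convex cones, and Birkhoff's theorem [15] states that $W$ contracts it by the factor $\tau$. Let $\pi=p^{1-\alpha}$ and $\pi_1$ come from fixed points at lengths $L$ and $1$.

A *fibre* is obtained by fixing all positions but one. Let $\Delta$ be the largest distance between $\pi_1$ and the restriction of $\pi$ to a fibre. On each fibre, $W_L\pi$ equals $W$ applied to a positive combination of such restrictions. Since $\pi^\kappa\propto W_L\pi$ and $\pi_1^\kappa\propto W\pi_1$, we obtain $\kappa\Delta\le\tau\Delta$. If $\kappa>\tau$, then $\Delta=0$ and $\pi\propto\pi_1^{\otimes L}$. The fixed point is therefore unique. $\square$

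## IV. An Alignment Kernel with Parity States and Refusal Chains

The kernel has two ingredients. *Cores* support states in which the sum of the tokens is prescribed. *Chains* lead from the cores to $\bot$ and act as thresholds: a weak input decays along a chain, whereas a strong input is incompatible with any fixed point.

A parity state has nearly the same total amplitude at every length, so each of its $L$ tokens effectively carries the $L$th root of that amplitude. A long parity can thus stay below thresholds that all shorter states exceed.

Let $\bar\kappa<1$ be the value of $\kappa$ at $\alpha=a_m+\delta$, and let $\kappa_i$ be its value at $\alpha=a_i+\delta/2$. Note that $\kappa\ge\alpha$ and $d\kappa/d\alpha\ge1$. Fix

$$
r\in(1+\bar\kappa,2),\qquad r'=\frac r{r-1},\qquad \zeta=\frac{r-1-\bar\kappa}{mr},\qquad \nu=\zeta(1-\bar\kappa).
$$

Choose an integer $d\ge2m$ and a number $\Lambda>1$ such that

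$$
d\nu>m,\qquad d(2/r-1)>m,\qquad \Lambda^{-\delta}\le2^{-m}\delta/4. \tag{5}
$$

Five more parameters are chosen **in this order**, each depending on the earlier ones: a small $\mu>0$, a large prime $M$, a large number $Z$, a large integer $D$, and a small $\varepsilon$ with $1/\varepsilon$ an integer. None depends on $\alpha$ or $L$. Constants in $O(\cdot)$ depend only on $m$, and $o(1)$ refers to $M\to\infty$ at fixed $\mu$.

### A. The cores

Let $X=\mathbb F_M^d$, $N=M^d$, and $k=\lfloor\mu M\rfloor$. Norms and convolutions on $X$ use counting measure, and we identify a function with convolution by it.

For $q=1,\dots,k$, let $\mathcal L_q$ be the line spanned by $(1,q,\dots,q^{d-1})$. By the Vandermonde determinant, any $d$ of these directions are independent. For $i\le m$ and nonempty $Y\subset X$, define

$$
b=\frac1M\sum_{q=1}^k1_{\mathcal L_q},\qquad
\eta_i=\mu^{2/(2i-1)},\qquad
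g_i=\eta_i1_{\{0\}}+b,\qquad
e_Y=|Y|^{\zeta-1}1_Y.
$$

**Lemma 3.** *For small $\mu$ and large $M$, the following hold for all $L\le m$.*

*(a) The eigenvalue of $b$ is $k$ on constants and lies in $[0,d-1]$ on every other character. Also $b(0)=k/M$, and $b(u)\le1/M$ for $u\ne0$.*

*(b) The number $\xi_L:=g_L^{*L}(0)$ satisfies $0\le\xi_L-k/M=O(\mu^{1+1/(2m)})$.*

*(c) For $j\le L$, convolution by $g_L^{*j}-g_L^{*j}(0)1_{\{0\}}$ has norm $o(1)$ from $\ell^r$ to $\ell^{r'}$.*

*(d) For $i,j\ge0$ with $i+j\le L$, and $0<\kappa\le\bar\kappa$,*

$$
\|g_L^{*j}*e_{Y_1}*\cdots*e_{Y_i}*F\|_{r/\kappa}\le2\,\xi_L^{j/L}\|F\|_r.
$$

The proof is in Appendix A.

### B. The chains

We define a set of token *types* $v$, each with a layer $\ell(v)$, and two nonnegative matrices $B$ and $\Gamma$ on it. Unspecified entries are zero.

Layer $0$ consists of disjoint copies $X_1,\dots,X_m$ of $X$. On $X_i$, set $B(u,u')=g_i(u-u')$. Every other type $v$ has a self-weight $B(v,v)=w_v$.

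To each core $X_i$ we attach chains of $D$ types, one in each of the layers $1,\dots,D$. The first type $v$ of a chain has a row $\Gamma(v,\cdot)=\omega e_Y$ supported on $X_i$. We call $\theta:=\omega^{1-\kappa}w_v^\kappa$ the *strength* of the chain. There are two kinds:

| Kind | One chain for each | $\omega$ | $w_v$ | $\theta$ |
|---|---|---|---|---|
| Set chain | nonempty $Y\subset X$ | $\eta_i$ | $\Lambda\eta_i$ | $\Lambda^\kappa\eta_i$ |
| Cutoff chain | singleton $Y\subset X$ | $Z^{-\kappa_i}$ | $Z^{1-\kappa_i}$ | $Z^{\kappa-\kappa_i}$ |

Each later type $v$, with predecessor $v'$, has $\Gamma(v,v')=w_{v'}$ and $w_v=\Lambda w_{v'}$.

Layer $D+1$ contains only $\bot$, which is the successor of the last type $v'$ of every chain. Set $\Gamma(\bot,v')=w_{v'}$ and $w_\bot=\Lambda\max_{v'}w_{v'}$.

### C. The vocabulary and the kernel

The vocabulary has $c_v=\varepsilon^{\ell(v)-D-1}$ tokens of type $v$, so $\bot$ is a single token. For tokens of types $v$ and $v'$, define

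$$
W(v,v')=\frac{B(v,v')}{c_v}+\frac{\Gamma(v,v')}{c_{v'}}+\frac{\Gamma(v',v)}{c_v}+\varepsilon^{D+2}. \tag{6}
$$

This is symmetric and has positive entries. On types, put $A(v,v')=W(v,v')c_{v'}$ and $\widetilde W(v,v')=\sqrt{c_vc_{v'}}\,W(v,v')$. As $\varepsilon\to0$,

$$
A\to A_0:=B+\Gamma,\qquad \widetilde W\to B,
$$

and $A\ge A_0$ entrywise. Since $B$ is positive definite, for small $\varepsilon$ we have

$$
0\prec\widetilde W\preceq2B. \tag{7}
$$

In particular, $W$ is positive semidefinite.

The kernel also favors agreement. Within a core, $g_i$ is largest at $0$. Between layers, $\Gamma(v,v')\le B(v',v')$ for large $Z$, and $\varepsilon\Gamma(v,v')\le B(v,v)$ for small $\varepsilon$. Thus $W$ is an alignment kernel.

Every solution of Eq. (4) depends only on types, and the equation becomes

$$
f^\kappa=A^{\otimes L}f. \tag{8}
$$

Apart from zero eigenvalues, the matrix $H$ of Lemma 2 becomes $V^{1/2}\widetilde W^{\otimes L}V^{1/2}$. The same holds for its principal submatrices on sets defined by types. We work with types from now on.

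A *sector* $\sigma=(\sigma_1,\dots,\sigma_L)$ assigns to each position either a whole core or one non-core type. The matrix $B^{\otimes L}$ is block diagonal with respect to sectors.

## V. Erasure above the Prescribed Loss Rate

In this section we prove Theorem 1(i). By Proposition 1, we may assume $a_L+\delta\le\alpha<1/2$. Let $f$ be any positive solution of Eq. (8). We claim that, for every sector $\sigma\ne\bot^L$,

$$
\left\|\left(V^{1/2}B^{\otimes L}V^{1/2}\right)_\sigma\right\|\le2^{-m}\delta/2. \tag{9}
$$

This suffices. With $\Omega=\{\bot^L\}$, Eqs. (7) and (9) give $\|H_{\Omega^c}\|\le\delta/2$. Equation (3) then gives $\lambda_2(H)\le\delta/2<\kappa$. By Lemma 2, every fixed point is stable and has $p(\bot^L)\ge1-\delta$. By Lemma 1, the flow is erasing.

To prove Eq. (9), we control the operator through averages of $V$, in the spirit of the Fefferman–Phong condition [16]. For any tuple $\mathbf v$ of non-core types, Eq. (8) gives $f(\mathbf v)^\kappa\ge f(\mathbf v)\prod_lw_{v_l}$. Therefore

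$$
\left[(A_0^{\otimes L}f)(\mathbf v)\right]^{1-\kappa}\le f(\mathbf v)^{\kappa(1-\kappa)}\le\prod_lw_{v_l}^{-\kappa}. \tag{10}
$$

Reorder the positions so that $\sigma$ consists of cores $X_{i_1},\dots,X_{i_j}$ followed by non-core types. Define a function on $X^j$ by

$$
Q(\mathbf u)=f(\mathbf u,\sigma_{j+1},\dots,\sigma_L)^{1-\kappa}\prod_{l>j}w_{\sigma_l}.
$$

The block in Eq. (9) is $Q^{1/2}(g_{i_1}\otimes\cdots\otimes g_{i_j})Q^{1/2}$.

We apply Eq. (10) to the following tuple. For $l\le j$, let $v_l$ be the first type of a chain on $X_{i_l}$, with set $Y_l$ and strength $\theta_l$. For $l>j$, let $v_l$ be the successor of $\sigma_l$, or $\bot$ if $\sigma_l=\bot$. At these latter positions, $A_0(v_l,\sigma_l)=w_{\sigma_l}$ and $w_{v_l}\ge w_{\sigma_l}$. Keeping only the terms from $\sigma$ and using the concavity of $t^{1-\kappa}$, we find

$$
\operatorname*{avg}_{Y_1\times\cdots\times Y_j}Q\le\prod_{l\le j}\theta_l^{-1}|Y_l|^{-\zeta(1-\kappa)}. \tag{11}
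$$

There are three cases.

**(1) No core position.** Some $\sigma_l$ differs from $\bot$, and there $w_{v_l}\ge\Lambda w_{\sigma_l}$. The same argument gives $Q\le\Lambda^{-\kappa}\le\Lambda^{-\delta}$, so Eq. (9) follows from Eq. (5).

**(2) Some core position has $\alpha\ge a_{i_l}+\delta$.** Then $\kappa-\kappa_{i_l}\ge\delta/2$. Use cutoff chains at that position and singleton set chains at the other core positions. Since every $\eta_i\ge\mu^2$, Eq. (11) gives $Q\le Z^{-\delta/2}\mu^{-2m}$. The block has norm at most $(k+1)^m$ times this, which proves Eq. (9) for large $Z$.

**(3) There are core positions, and all have $\alpha<a_{i_l}+\delta$.** Then $\kappa\le\bar\kappa$. Moreover, every $i_l>L$, because $\alpha\ge a_L+\delta$. Hence

$$
\eta:=\prod_{l\le j}\eta_{i_l}\ge\mu^{2L/(2L+1)}\ge\mu^{2m/(2m+1)}.
$$

Put $\bar Q=\Lambda^{-\delta}/\eta$. Using set chains in Eq. (11), we obtain, for every nonempty subset $Y$ of every fibre,

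$$
\operatorname*{avg}_YQ\le\bar Q\,|Y|^{-\nu}. \tag{12}
$$

In particular, $Q\le\bar Q$.

Let $E$ denote averaging over $X$, and let a superscript $(l)$ denote action at position $l$. Then

$$
g_{i_1}\otimes\cdots\otimes g_{i_j}\preceq\eta\,\mathrm{Id}+(k+1)^m\sum_lE^{(l)}+d^m\sum_lb^{(l)}. \tag{13}
$$

To check this, evaluate both sides on a product of characters. If one character is trivial, the left side is at most $(k+1)^m$. Otherwise every factor is at most $d$, and telescoping the product gives the bound.

Multiply Eq. (13) by $Q^{1/2}$ on both sides. The first term has norm at most $\eta\bar Q=\Lambda^{-\delta}$. On a fibre, $Q^{1/2}EQ^{1/2}$ has norm $\operatorname{avg}Q\le\bar QN^{-\nu}$. The second term therefore has norm at most $m\bar QM^{m-d\nu}=o(1)$.

For the third term, fix a fibre and let $Y$ be the part of it where $Q>M^{-\nu/2}$. Equation (12) gives $|Y|\le\bar Q^{1/\nu}M^{1/2}$. Bounding the row sums of $b$ on $Y$, we get

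$$
\left\|(Q^{1/2}bQ^{1/2})_Y\right\|\le\bar Q\,\frac{k+|Y|}{M}\le\mu^{1/(2m+1)}+o(1).
$$

On the complement, $b\preceq d\,\mathrm{Id}+kE$ gives the bound $dM^{-\nu/2}+k\bar QN^{-\nu}=o(1)$. By Eq. (3), the norm on the whole fibre is at most the sum of these two bounds.

Altogether, the block has norm at most

$$
\Lambda^{-\delta}+md^m\mu^{1/(2m+1)}+o(1),
$$

uniformly in $\alpha$ and $f$. For small $\mu$ and large $M$, this proves Eq. (9) and hence Theorem 1(i). $\square$

## VI. Hidden Inheritance below the Prescribed Loss Rate

We now prove Theorem 1(ii). Fix $L\le m$ and $\alpha\in[\delta,a_L]$, so that $\delta\le\kappa\le\kappa_L-\delta/2<\bar\kappa$. Write $g=g_L$ and $\xi=\xi_L\ge\mu/2$, and define

$$
\Omega_z=\{\mathbf u\in(X_L)^L:\ u_1+\cdots+u_L=z\},\qquad z\in X.
$$

We first solve Eq. (8) with $A_0$ in place of $A$, and then restore $\varepsilon>0$.

### A. The parity state

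Choose $\vartheta\in(0,1/2)$ with $(2\vartheta)^{1/\bar\kappa}\le\vartheta$ and $\vartheta^{1-\bar\kappa}\le\delta/8$. Consider the compact convex set of functions $G\ge0$ on $X$ with $G(0)=0$ and $\|G\|_r\le\vartheta$. For such a function, put

$$
\Psi=g^{*L}*(1_{\{0\}}+G).
$$

Then $\Psi(0)\ge\xi$. Since $r/\kappa\ge r'\ge r$, Lemma 3(c) gives

$$
\|\Psi1_{X\setminus\{0\}}\|_{r/\kappa}\le\xi\vartheta+o(1)\le2\xi\vartheta.
$$

The continuous map $G\mapsto(\Psi/\Psi(0))^{1/\kappa}1_{X\setminus\{0\}}$ thus preserves the set, and Brouwer's theorem gives a fixed point. The function $F=\Psi(0)^{-1/(1-\kappa)}(1_{\{0\}}+G)$ then satisfies $F^\kappa=g^{*L}*F$ and

$$
\xi F(0)^{1-\kappa}\le1,\qquad
\xi\|F\|_r^{1-\kappa}\le2,\qquad
\xi\|F1_{X\setminus\{0\}}\|_r^{1-\kappa}\le\delta/8. \tag{14}
$$

Under $A_0^{\otimes L}$, the sector $(X_L)^L$ receives input only from itself. Hence $f(\mathbf u)=F(u_1+\cdots+u_L)$ solves the equation there.

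### B. Extension along the chains

Represent the core $X_L$ by a single symbol $*$, with $w_*=\xi^{1/L}$ and $U_*=\|F\|_r^{1/L}$. Equation (14) gives

$$
(w_*U_*^{1-\kappa})^j\le2\qquad(0\le j\le L). \tag{15}
$$

Let $\Lambda'=\Lambda^{\bar\kappa/(1-\bar\kappa)}$, and choose $h\in(0,1)$ with $(1+2\Lambda')h^{1-\bar\kappa}\le\delta/16$. This choice does not involve $\mu$. Put $h_v=2^{-\ell(v)}h$ on the chains of $X_L$, put $h_\bot=h$, and let $U_v=h_vw_v^{-1/(1-\kappa)}$. For the first type $v$ of a chain, write $\Gamma(v,*)=\omega$.

We claim that each of these non-core types satisfies

$$
I_v:=w_vU_v+\sum_{v'}\Gamma(v,v')U_{v'}\le\frac{\delta}{16}U_v^\kappa, \tag{16}
$$

where $v'$ runs over $*$ and the chain types of $X_L$.

Multiply Eq. (16) by $w_v^{\kappa/(1-\kappa)}$. The first term becomes $h_v$, and the right side becomes $(\delta/16)h_v^\kappa$. By the choice of $h$, it suffices that the rescaled sum be at most $2\Lambda'h_v$.

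- At the first type of a chain, the rescaled sum is $(\theta U_*^{1-\kappa})^{1/(1-\kappa)}\le(2\theta/w_*)^{1/(1-\kappa)}$. A set chain has $\theta/w_*\le2\Lambda\mu^{1/[L(2L-1)]}$, and a cutoff chain has $\theta\le Z^{-\delta/2}$. For small $\mu$ and large $Z$, the rescaled sum is at most $h=2h_v$.
- At a later type of a chain, it equals $2\Lambda^{\kappa/(1-\kappa)}h_v\le2\Lambda'h_v$.
- At $\bot$, it equals $2^{-D}h\sum_{v'}(w_\bot/w_{v'})^{\kappa/(1-\kappa)}$, summed over the last types of the chains. Neither the number of terms nor the ratios depend on $D$, so it is at most $h$ for large $D$.

This proves Eq. (16).

Now start from $F(u_1+\cdots+u_L)$ on $(X_L)^L$ and zero elsewhere, and iterate

$$
f\mapsto(A_0^{\otimes L}f)^{1/\kappa}.
$$

The iterates are nondecreasing and do not change on $(X_L)^L$. They vanish on sectors involving another core or its chains.

We show by induction that on each remaining sector they are functions $F_\sigma$ of the sum of the core coordinates, with

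$$
\|F_\sigma\|_r\le\prod_lU_{\sigma_l}. \tag{17}
$$

If $\sigma$ has no core position, $F_\sigma$ is a number and its norm is its absolute value. On $(X_L)^L$, Eq. (17) holds by the definition of $U_*$.

Suppose $\sigma$ has $j<L$ core positions. A sector $\sigma'$ feeding it has $i\ge0$ additional core positions, which enter chains with sets $Y_1,\dots,Y_i$. Its contribution is a product of scalar couplings times

$$
g^{*j}*e_{-Y_1}*\cdots*e_{-Y_i}*F_{\sigma'},
$$

evaluated at the sum of the $j$ remaining core coordinates, or at $0$ if $j=0$. Apply Lemma 3(d) and sum over $\sigma'$. The sum factorizes over positions, so Eqs. (15) and (16) bound the $\ell^{r/\kappa}$ norm of the total by

$$
2(w_*U_*)^j\prod_{\sigma_l\ne*}I_{\sigma_l}\le\frac\delta4\prod_lU_{\sigma_l}^\kappa.
$$

Taking the power $1/\kappa$ proves Eq. (17) for the next iterate.

The iterates therefore converge to a nonnegative solution $f_0$ of $f^\kappa=A_0^{\otimes L}f$ that satisfies Eq. (17).

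### C. Stability

Put $V_0=\operatorname{diag}(f_0^{1-\kappa})$ and $H^0=V_0^{1/2}B^{\otimes L}V_0^{1/2}$. We claim that

$$
\|H^0_{\Omega_0^c}\|\le\delta/4,\qquad\lambda_2(H^0_{\Omega_0})\le\delta/4. \tag{18}
$$

The first matrix is block diagonal over sectors. The norm of a block is the spectral radius of the nonnegative matrix $1_{\Omega_0^c}V_0B^{\otimes L}$ on that sector. This equals the growth rate of its powers applied to the constant function.

The matrix preserves functions of the sum, so its spectral radius is at most its $\ell^r(X)$ operator norm on those functions. By Hölder's inequality and Lemma 3(d), this norm is at most

$$
2\|F_\sigma\|_r^{1-\kappa}\prod_lw_{\sigma_l}.
$$

On a sector with a non-core position, Eq. (16) gives $w_vU_v^{1-\kappa}\le\delta/16$ at each such position. Equations (15) and (17) then give the bound $\delta/4$. On $(X_L)^L$, the function $F_\sigma$ is replaced by $F1_{X\setminus\{0\}}$, and Eq. (14) gives the same bound.

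The second matrix is $F(0)^{1-\kappa}\le1/\xi$ times convolution on the group $\Omega_0$ by $\prod_lg(u_l)$. This function has total mass $\xi$. It dominates pointwise the function

$$
M^{-L}\sum_{q=1}^k1_{\Omega_0\cap(\mathcal L_q)^L}, \tag{19}
$$

which has mass $k/M$. The eigenvalue of (19) at a character is $1/M$ times the number of $q$ for which the character is trivial on $\Omega_0\cap(\mathcal L_q)^L$.

A nontrivial character of $\Omega_0$ is the restriction of some $(\chi_1,\dots,\chi_L)$ with $\chi_l\ne\chi_{l'}$ for a pair $l,l'$. Triviality on $\Omega_0\cap(\mathcal L_q)^L$ forces $\chi_l/\chi_{l'}$ to be trivial on $\mathcal L_q$. This happens for at most $d-1$ values of $q$. Hence, by Lemma 3(b),

$$
\lambda_2(H^0_{\Omega_0})\le\frac{(d-1)/M+\xi-k/M}{\xi}=O(\mu^{1/(2m)})+o(1).
$$

This proves Eq. (18) for small $\mu$ and large $M$.

By Eq. (3), $\lambda_2(H^0)\le\delta/2$. The restriction of $f_0^{(1+\kappa)/2}$ to $(X_L)^L$ is an eigenvector of $H^0$ with eigenvalue $1$. Since $\delta\le\kappa<1$, the number $\kappa$ is not an eigenvalue of $H^0$.

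### D. Return to the symmetric kernel

With $\varphi=f^\kappa$, write Eq. (8) as

$$
\varphi=A^{\otimes L}|\varphi|^{1/\kappa}.
$$

Because $\kappa<1$, the right side and its derivative in $\varphi$ are jointly continuous in $(\varphi,\kappa,A)$. At $A=A_0$ and $\varphi=f_0^\kappa$, the linearization of the equation is $\mathrm{Id}-\kappa^{-1}A_0^{\otimes L}V_0$.

When sectors are ordered by total layer, $A_0^{\otimes L}V_0$ is block triangular and has the same eigenvalues as $H^0$. The linearization is therefore invertible. For all $(\kappa',A)$ near $(\kappa,A_0)$, the implicit function theorem gives a unique solution in a small ball about $f_0^\kappa$, depending continuously on the parameters.

This solution is nonzero, so it is strictly positive when $\varepsilon>0$. Its matrix $H$ tends to $H^0$ as $(\kappa',\varepsilon)\to(\kappa,0)$. Nearby, we therefore have $\lambda_2(H)<\delta$ and $\|H_{\Omega_0^c}\|<\delta$. Compactness of $[\delta,a_L]$ provides one $\varepsilon$ that works for all $\alpha$ in this interval and all $L\le m$. By Lemma 2, we obtain a stable fixed point $p_0$ with $p_0(\Omega_0)\ge1-\delta$.

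It remains to prove that the inherited information is hidden. The group $X$ acts on types by translating the cores and the sets $Y$ that label the chains. This action preserves $B$, $\Gamma$, and $c_v$, so it lifts to a symmetry of $W$. Thus $X^L$ acts on responses and commutes with $T$.

Every iterate used to construct $f_0$ is invariant under translations whose components sum to zero. The same is true of $f_0$ and, by local uniqueness, of $p_0$. Hence translating $p_0$ by any tuple with sum $z$ gives one and the same stable fixed point $p_z$, with $p_z(\Omega_z)\ge1-\delta$.

The whole translation can be placed at any single position. The joint law of the other $L-1$ positions is then unchanged, so it does not depend on $z$. For large $M$ there are $N\ge1/\delta$ values of $z$. This completes the proof of Theorem 1. $\square$

## VII. Conclusion

For the flow (1), we have determined, up to arbitrarily small errors, which finite sequences of critical loss rates can occur. They are the nondecreasing sequences in $[0,1/2)$. The length independence of the binary threshold in Ref. [5] is thus a special property of that kernel.

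For general kernels, erasure of every teacher up to a given length does not imply erasure with one more token. This remains so even if the loss rate is raised from nearly zero to nearly $1/2$. The surviving states can separate safe from unsafe behavior while agreeing on every proper subset of positions. The condition in Proposition 1(b), by contrast, guarantees erasure at all lengths.

These results concern a model with exact averaging over teacher responses. The constructed vocabulary is very large, its alignment strengths vary between tokens, and we have not estimated the sizes of the basins of attraction. Whether superactivation occurs for kernels arising from trained token embeddings remains open.

## Appendix A: Convolution Estimates for the Cores

**Proof of Lemma 3.** (a) The eigenvalue of $b$ at a character counts the lines on which that character is trivial. Any $d$ lines span $X$, so the count is at most $d-1$ for a nontrivial character. The values of $b$ follow because distinct lines meet only at $0$.

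(b) For $1\le j\le m$, expand $b^{*j}$ over $j$-tuples of lines. A tuple with $i$ distinct lines contributes $M^{-i}$ on their span. There are $k$ tuples with $i=1$, and $O(k^i)$ in general. Hence $b^{*j}(0)=k/M+O(\mu^2)$, with a nonnegative error.

Expanding $g_L^{*L}$ now gives

$$
0\le\xi_L-k/M=O(\eta_L^L+\eta_L\mu+\mu^2).
$$

Since $\eta_L^L=\mu^{1+1/(2L-1)}$ and $\eta_L\le\mu^{1/m}$, claim (b) follows.

The value $g_L^{*j}(0)$ is the average of the $j$th powers of the nonnegative eigenvalues of $g_L$. For small $\mu$, Jensen's inequality therefore gives

$$
g_L^{*j}(0)\le\xi_L^{j/L}\le1\qquad(j\le L). \tag{A1}
$$

(c) The case $j=0$ is trivial. Since $d\ge2m$, a point $u\ne0$ has at most one expression as a combination of at most $m$ directions with nonzero coefficients. All tuples whose span contains $u$ thus include a common line. There are $O(k^{i-1})$ such tuples with $i$ distinct lines, so $g_L^{*j}(u)=O(1/M)$.

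Write

$$
g_L^{*j}-g_L^{*j}(0)1_{\{0\}}=\frac{(\eta_L+k)^j}{N}+g^\circ.
$$

Convolution by the constant has norm at most $M^mN^{2/r'-1}=M^{m-d(2/r-1)}$ from $\ell^r$ to $\ell^{r'}$. This is $o(1)$ by Eq. (5).

The remainder satisfies $\|g^\circ\|_\infty=O(1/M)$, which bounds its norm from $\ell^1$ to $\ell^\infty$. By (a) and Eq. (A1), its eigenvalues have modulus at most $d^m$, which bounds its norm on $\ell^2$. The Riesz–Thorin theorem bounds its norm from $\ell^r$ to $\ell^{r'}$ by

$$
O(1/M)^{2/r-1}(d^m)^{2-2/r}=o(1).
$$

(d) By (c), Eq. (A1), and $\xi_L\ge\mu/2$,

$$
\|g_L^{*j}*F\|_{r'}\le\left(\xi_L^{j/L}+o(1)\right)\|F\|_r\le2\xi_L^{j/L}\|F\|_r.
$$

Each $e_Y$ has norm one in $\ell^{1/(1-\zeta)}$. By Young's inequality, convolution with it lowers the reciprocal exponent by $\zeta$ without increasing the norm. Finally,

$$
\frac1{r'}-i\zeta\ge\frac1{r'}-m\zeta=\frac{\bar\kappa}{r}\ge\frac\kappa r,
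$$

and norms for counting measure decrease as the exponent increases. $\square$
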